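# A Sharp Covariance Criterion for Stabilizing Lur'e Systems of Full Relative Degree with Input Delay and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input delay imposes on a linear stochastic system a threshold covariance that no control can improve. We show that this linear threshold also governs whether a nonlinear system can be stabilized at all. We consider a controllable single-input plant of any order, driven by additive scalar Brownian noise, in feedback with a $C^1$ function of an output of full relative degree. The slope of this function is bounded below, and solutions do not explode. Let $V(y)$ be the threshold output variance of the system linearized at the output value $y$, and let $\gamma$ be Euler's constant. If $\liminf_{|y|\to\infty}V(y)/y^2>2e^\gamma$, then under every control the output tends to infinity in probability and its variance diverges. If $\limsup_{|y|\to\infty}V(y)/y^2<2e^\gamma$ and the slope is uniformly continuous, a sampled predictor feedback keeps all moments of the state and control bounded for all time. Exact delay margins follow. So does a smooth, forward complete scalar system that tolerates any delay without noise and any noise without delay, but no positive amounts of both.

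## I. Introduction

A control that acts after a delay $h$ cannot compensate the noise of the last $h$ units of time. Velho, Bonalli, Auriol and Boussaada [1] quantified this for linear Stochastic Differential Equations (SDEs). Using the Artstein transform [2], they showed that the state covariance dominates a threshold, which for constant coefficients is

$$\Sigma_{\min}=\int_0^h e^{sA}\sigma\sigma^Te^{sA^T}ds. \tag{1}$$

They also showed that a controllable system can be steered arbitrarily close to it. Like the classical minimum-variance bound [3], this threshold limits performance only, since it is finite for every delay.

For nonlinear plants, the first question is whether the covariance can be kept bounded at all. Without noise, delay is no obstacle. Every forward complete system that a $C^1$ feedback stabilizes globally remains globally stabilizable under any input delay [4], [5, Theorem 2.1]. With noise, results are available for linear drifts [6]. Recent work covers general locally Lipschitz systems, for short delays or fast sampling and with high probability [7], [8].

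The closest negative result we know is that of Xue and Guo [9], who showed that sampled feedback cannot stabilize noisy scalar systems whose drift grows like $|x|^{1+\delta}$ and causes blow-up. Other impossibility theorems rely on unknown parameters [10] or corrupted measurements [11], [12]. To our knowledge, no sharp criterion was available for a known, fully observed, non-exploding nonlinear plant with additive noise and a given delay.

We give one for Lur'e systems of full relative degree, under Assumption 1 below. Evaluate (1) for the linearization at output value $y$, and call $V(y)$ the resulting output variance. There are three contributions.

1. If $\liminf V(y)/y^2>2e^\gamma\approx3.562$, every control fails, however large, history-dependent or randomized it is. Almost surely, the output grows at least exponentially outside a set of times of finite measure (Theorem 8).

2. If $\limsup V(y)/y^2<2e^\gamma$ and the slope of the nonlinearity is uniformly continuous, one explicit feedback bounds all moments for all time (Theorem 13). The critical constant is thus the same for every order of the plant, and for every notion of stability between tightness and boundedness of all moments.

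3. For such a plant of order $n$, with slope asymptotic to $(\mu\log|y|)^n$, the delay margin is exactly $1/\mu$ at every nonzero noise level. Some forward complete plants have margin zero, so the theorem of [4], [5] does not survive additive noise.

The constant has a heuristic explanation. At amplitude $R$, the best possible output resembles $R\xi$, where $\xi$ is a rapidly varying standard Gaussian process. Noise is amplified by the exponential of a time integral. The variance one delay later is therefore the *geometric* mean of $V(R\xi)$. If $V(y)=\kappa y^2$, this mean is $\kappa R^2/(2e^\gamma)$.

Section II sets up the problem. Section III proves the impossibility theorem, and Section IV constructs the feedback. Section V derives delay margins and gives examples.

## II. Problem formulation

### A. Notations

Let $W$ be a scalar Wiener process for a filtration $(\mathcal F_t)$, which may be larger than its own. We write $|\cdot|$ for the $\ell^1$ norm and its induced matrix norm, $e_1,\dots,e_n$ for the canonical basis, and $\mathrm{Leb}$ for Lebesgue measure. A standard normal variable $\xi$ satisfies

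$$\mathbb E\log|\xi|=-\tfrac12\log(2e^\gamma). \tag{2}$$

Our estimates involve a large parameter $\lambda$. The positive constants $C,c$ do not depend on it. The terms $o(1)$ are deterministic and tend to zero uniformly as $\lambda\to\infty$.

### B. Control system and assumptions

We study

$$dX(t)=\big(AX(t)+e_n[\varphi(X_1(t))+U(t-h)]\big)dt+\sigma\,dW_t, \tag{3}$$

where $h>0$, $X(0)\in\mathbb R^n$ is given, and $U=0$ on $[-h,0)$. Here $A=S+e_na^T$ is any companion matrix, $S$ being the upper shift. Every controllable single-input plant with an output of relative degree $n$ can be put in this form.

A control is *admissible* if it is progressively measurable and almost surely locally integrable. We call (3) *stabilizable* if some admissible control gives

$$\sup_{t\ge0}\mathbb E\big(|X(t)|^p+|U(t)|^p\big)<\infty\qquad\text{for all }p\ge1 .$$

**Assumption 1.** The vector $\sigma\in\mathbb R^n$ is nonzero, $\varphi$ is $C^1$, and $\inf\varphi'>-\infty$. With $f(x)=Ax+e_n\varphi(x_1)$, the equation $x(s)=v(s)+\int_0^sf(x(u))du$ has a global solution for every continuous $v$.

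Set $A_q=A+q\,e_ne_1^T$, so that $A_{\varphi'(y)}$ is the Jacobian of $f$ where $x_1=y$. Define

$$V(y)=\int_0^h\big(e_1^Te^{sA_{\varphi'(y)}}\sigma\big)^2ds,\qquad \underline\kappa=\liminf_{|y|\to\infty}\frac{V(y)}{y^2},\qquad \overline\kappa=\limsup_{|y|\to\infty}\frac{V(y)}{y^2}.$$

Let $\sigma_\iota$ be the first nonzero entry of $\sigma$. Changing the sign of $W$ if needed, we take $\sigma_\iota>0$.

### C. System reduction

The difference of two solutions with the same input solves a linear equation with matrix $A_{q(s)}$. The *secant slope* $q(s)$ is the average of $\varphi'$ on the segment joining their first components. We therefore collect estimates for such linear equations. Put

$$D=D_\lambda=\mathrm{diag}(1,\lambda^{-1},\dots,\lambda^{1-n}),\qquad b(q)=\frac{q-\lambda^n}{n\lambda^{n-1}},\qquad\alpha=\frac{\operatorname{tr}A}{n}.$$

With the cyclic permutation matrix $J=S+e_ne_1^T$, we have

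$$DA_qD^{-1}=\lambda J+n\alpha\,e_ne_n^T+nb(q)\,e_ne_1^T+O(1/\lambda). \tag{4}$$

Let $\Psi_q(s,r)$ be the fundamental matrix of (4), and let

$$\Gamma_q(s,r)=\exp\int_r^s\big(\lambda+\alpha+b(q(u))\big)du.$$

**Lemma 2.** Let $\Lambda\ge1$ be nondecreasing, $|q|\le\Lambda^n$, and $x(s)=v(s)+\int_r^sA_qx\,du$. Then

$$|x(s)|\le\Lambda(s)^{n-1}\exp\Big(C\int_r^s\Lambda\Big)\sup_{[r,s]}|v|.$$

*Proof.* The norm $|D_\Lambda x|$ is nonincreasing in $\Lambda$, and $|D_\Lambda A_qD_\Lambda^{-1}|\le C\Lambda$. Apply Gronwall's inequality to $|D_{\Lambda(s)}x(s)|$. ∎

In particular, the last part of Assumption 1 holds if $|\varphi'(y)|^{1/n}=O(\log|y|\log\log|y|)$. Indeed, on bounded intervals $z(s)=\log(3+\sup_{[0,s]}|x|)$ then satisfies $z\le C+C\int z\log z$, which excludes blow-up.

Call $q$ *tame* if $\int_{\{|b(q)|>\lambda^{1/8}\}}|b(q)|\,du\le1/\lambda$. The next lemma is an asymptotic integration in the spirit of Levinson [13].

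**Lemma 3.** Let $q$ be tame on $[r,s]$, with $s-r\le2h$. Then $|\Psi_q(s,r)|\le(1+o(1))\Gamma_q(s,r)$. If $s-r\ge\lambda^{-1/2}$, every entry of $\Psi_q(s,r)$ equals $(1+o(1))\Gamma_q(s,r)/n$. If $|\tilde q|\le q$, the same upper bounds hold for the norm of $\Psi_{\tilde q}$ and the moduli of its entries.

*Proof.* Write (4) as $\lambda J+Q(u)$, and let $\Pi$ be the matrix with all entries $1/n$. The matrix $T(u)=e^{\lambda u(J-I)}$ is doubly stochastic and equals $\Pi+O(e^{-c\lambda u})$. Also, $\Pi Q\Pi=(\alpha+b(q)+O(1/\lambda))\Pi$.

On an interval of length at most $2\lambda^{-1/2}$ we have $\int|Q|=O(\lambda^{-3/8})$. This gives the norm bound on such intervals. If $\lambda^{-1/2}\le s-r\le2\lambda^{-1/2}$, Duhamel's expansion gives

$$e^{-\lambda(s-r)}\Psi_q=T(s-r)+\int_r^sT(s-u)Q(u)T(u-r)du+O(\lambda^{-3/4}).$$

Replacing each $T$ by $\Pi$ costs $O(\lambda^{-7/8})$. So $\Psi_q=\Gamma_q\Pi$ with entrywise relative error $O(\lambda^{-3/4})$. A longer interval is a union of $O(\lambda^{1/2})$ such blocks. Multiplying these positive matrices gives relative error $O(\lambda^{-1/4})$.

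For the last claim, replace the off-diagonal entries of $A$ by their moduli, and $\tilde q$ by $q$. This leaves $\alpha$ unchanged and majorizes the fundamental matrix entrywise. ∎

From now on, a large amplitude $R$ and the rate $\lambda$ are always linked by

$$R=\rho(\lambda):=\frac{\sigma_\iota\lambda^{1-\iota}}{n\sqrt{2\lambda}}\,e^{(\lambda+\alpha)h}. \tag{5}$$

Thus $\lambda\sim h^{-1}\log R$. Note also that $D\sigma=\sigma_\iota\lambda^{1-\iota}(e_\iota+O(1/\lambda))$.

**Lemma 4.** Fix $\kappa>0$. For large $\lambda$ and $|\log M|\le\log^2\lambda$:

(a) If $\overline\kappa<\kappa$ and $|y|\le RM$, then $b(|\varphi'(y)|)\le h^{-1}\log(\sqrt\kappa M)$.

(b) If $\underline\kappa>\kappa$ and $|y|\ge RM$, then $b(\varphi'(y))\ge h^{-1}\log(\sqrt\kappa M)$.

*Proof.* The function $V$ is bounded wherever $\varphi'$ is. Lemma 3 with $q=\lambda^n$ gives

$$V(y)\sim\rho\big(\varphi'(y)^{1/n}\big)^2\qquad\text{as }\varphi'(y)\to\infty. \tag{6}$$

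The function $\rho$ is eventually increasing. Uniformly for $|\beta|\le\lambda^{1/8}$,

$$\rho(\lambda+\beta)=Re^{\beta h+o(1)},\qquad b\big((\lambda+\beta)^n\big)=\beta+o(1).$$

Claim (a) is trivial if $|\varphi'(y)|\le(\lambda/2)^n$. In the remaining case, and in (b), both $|y|$ and $\varphi'(y)$ are large, so (6) applies. The strict inequalities on $\kappa$ absorb the errors. ∎

## III. Covariance divergence: arbitrary controls

In this section $\underline\kappa>\kappa>2e^\gamma$, so $\varphi'(y)\to+\infty$ as $|y|\to\infty$. As in [12], we bound conditional probabilities uniformly over all controls. The uncertainty will come from one Gaussian coordinate at the start of each delay window.

### A. Response to the noise

Write $g_v(s)=e_1^Te^{sA}v$ and $g=g_{e_n}$. Replacing $(A,\varphi(y))$ by $(A_{q_0},\varphi(y)-q_0y)$ changes neither (3) nor $V$.

**Lemma 5.** After this replacement with $q_0$ large, the functions $g_{e_1}$, $g_\sigma/s^{\iota-1}$ and $g/s^{n-1}$ lie between two positive constants on $(0,h]$.

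*Proof.* Let $q_0=\lambda^n$ and $u=\lambda s$. Let $i$ index the first nonzero entry of $v\in\{e_1,\sigma,e_n\}$. Up to a positive factor, $g_v$ is $F_\lambda(u)=e_1^Te^{uJ_\lambda}v_\lambda$, where $J_\lambda\to J$ and $v_\lambda\to e_i$.

The function $F_\lambda$ vanishes to order $i-1$ at zero. Hence $F_\lambda(u)/u^{i-1}$ converges locally uniformly on $[0,\infty)$ to the positive function $e_1^Te^{uJ}e_i/u^{i-1}$. The eigenvalue $1$ of $J$ is simple, has strictly the largest real part, and has projection $\Pi$. So $F_\lambda>0$ on some $[u_0,\infty)$, with $u_0$ independent of large $\lambda$. ∎

We make this replacement once, and apply Section II-C to the new pair.

Fix $t$. On $[t,t+h]$ the input $U(\cdot-h)$ is $\mathcal F_t$-measurable. We may therefore compare solutions with the same state $X(t)$ and the same input but different noise paths. Let $\mathcal L_q\phi$ be the solution of

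$$y(s)=\phi(s)+\int_t^sg(s-u)q(u)y(u)\,du.$$

For $q,\phi\ge0$, it is at least $\phi$ and is monotone in both arguments. If two noise paths differ by $w$, the outputs differ by $\mathcal L_q\big[\int_t^\cdot g_\sigma(\cdot-u)\,dw(u)\big]$, where $q$ is their secant slope.

For a bounded function $k\ge0$ that is bounded away from zero near $0$, put

$$\phi_0(s)=\int_t^sg_\sigma(s-u)k(u-t)\,du .$$

**Lemma 6.** There is a constant $\theta_0(k)$ such that adding $\theta\int_0^{\cdot-t}k$ to the noise, with $\theta\ge\theta_0$, raises the output by at least $(\theta-\theta_0)\phi_0$ on $[t,t+h]$.

*Proof.* Write $\varphi$ as a nondecreasing function plus a bounded one. The output difference is $\mathcal L_q[\theta\phi_0+\phi]$, where $q\ge0$ is the secant slope of the first part and $|\phi(s)|\le C(s-t)^n$. Lemma 5 gives $\phi_0(s)\ge c_k(s-t)^n$, so $|\phi|\le\theta_0\phi_0$. ∎

### B. Amplification over one delay

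Let $\tau=2\lambda^{-1/2}$, and let $k$ be $e^{-\lambda u}1_{[0,\tau/2]}(u)$ normalized in $L^2$. Define

$$\xi_t=\int_t^{t+\tau}k(u-t)\,dW_u,\qquad W^\theta(s)=W_{s\wedge(t+\tau)}-W_t+(\theta-\xi_t)\int_0^{s-t}k .$$

The standard normal variable $\xi_t$ is independent of the $\sigma$-field generated by $\mathcal F_t$ and the paths $W^\theta$.

Fix $y_*\in\mathbb R$. By Lemma 6 and continuity, there is a least $\theta=\zeta_t$ for which the solution driven by $W^\theta$ has output $y_*$ at time $t+h$. The variable $\chi_t=|\xi_t-\zeta_t|$ is $\mathcal F_{t+\tau}$-measurable. Centered intervals have the largest Gaussian measure for their length, so

$$\mathbb P(\chi_t\le x\mid\mathcal F_t)\le\mathbb P(|\xi|\le x). \tag{7}$$

**Lemma 7.** Fix $K\ge1$. Truncate $|X_1(s)|/R$ to the interval $[\lambda^{-6},K]$, and let $m(s)$ be the logarithm of the result. Suppose that:

- the set $\mathcal E=\{s\in[t,t+h]:|X_1(s)|<R\lambda^{-6}\}$ has measure at most $\lambda^{-2}$;
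- $W$ oscillates by at most $\lambda$ on $[t,t+h]$;
- $\chi_t\ge\lambda^{-5}$.

Then

$$|X_1(t+h)-y_*|\ge(1-o(1))\sqrt\kappa\,R\,\chi_t\exp\Big(\frac1h\int_t^{t+h}m\Big).$$

*Proof.* Let $\Delta$ be $X_1$ minus the output driven by $W^{\zeta_t}$. Let $q=q^+-q^-$ be the secant slope. Put $y_0=\mathcal L_{q^+}\phi_0$ and $G(\cdot,r)=\mathcal L_{q^+}1_{[r,\infty)}$.

*Step 1: rough growth.* At most a fraction $2/\lambda$ of a segment with endpoint $X_1$ has modulus below $|X_1|/\lambda$. Moreover, $b(\varphi')\ge-2\lambda$ everywhere. By Lemma 4(b), $b(q)\ge-C\log\lambda$ outside $\mathcal E$. Thus $q^-$ is bounded and supported in $\mathcal E$. Also $q^+\ge q_1$, where $q_1$ is the tame function with $q_1=0$ on $\mathcal E$ and $b(q_1)=-C\log\lambda$ elsewhere.

Monotonicity, Lemma 3 and the bound $g_{e_1}\le C$ give

$$G(s,r)\ge e^{\sqrt\lambda/2}\qquad\text{if }s-r\ge\lambda^{-1/2}. \tag{8}$$

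Similarly, for every tame $q_2$ with $0\le q_2\le q^+$ and every $s\ge t+\tau$,

$$y_0(s)\ge\int_t^se_1^T\Psi_{q_2}(s,u)D\sigma\,k(u-t)du=(1+o(1))\frac{|D\sigma|}{n\sqrt{2\lambda}}\Gamma_{q_2}(s,t). \tag{9}$$

Taking $q_2=q_1$ gives $y_0(t+\tau)\ge e^{\sqrt\lambda}$.

By Lemma 5, $g$ and $g_\sigma$ are comparable to nondecreasing functions. For $s\ge r$, this gives $y_0(s)\ge cy_0(r)+\int_r^sg(s-u)q^+y_0\,du$, and hence

$$y_0(s)\ge c\,y_0(r)\,G(s,r). \tag{10}$$

*Step 2: the later noise is negligible.* We have

$$\Delta=(\xi_t-\zeta_t)y_0+\mathcal L_{q^+}\Big[\phi_1-\int_t^\cdot g(\cdot-u)q^-\Delta\,du\Big],$$

where $\phi_1$ is the response of the linear part to the noise after $t+\tau$. Integration by parts gives $|\phi_1|\le C\lambda1_{[t+\tau,\infty)}$. By (10),

$$\begin{aligned}|\Delta-(\xi_t-\zeta_t)y_0|(s)&\le C\lambda G(s,t+\tau)+C\int_t^sG(s,u)q^-|\Delta|\,du\\&\le Cy_0(s)\Big(\lambda e^{-\sqrt\lambda}+\lambda^{-2}\sup_{(t,t+h]}\frac{|\Delta|}{y_0}\Big).\end{aligned}$$

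The supremum is finite, because Gronwall's inequality gives $\Delta=O(\phi_0)$ near $t$. Since $\chi_t\ge\lambda^{-5}$, it follows that

$$|\Delta|=(1+o(1))\chi_t\,y_0\qquad\text{on }(t,t+h]. \tag{11}$$

*Step 3: sharp growth.* By (8), (10) and (11), the set $\mathcal E'=\{R\lambda^{-7}\le|\Delta|\le R\lambda^2\}$ has diameter at most $\lambda^{-1/2}$. We claim that, outside $\mathcal E\cup\mathcal E'$,

$$h\,b(q)\ge\log\sqrt\kappa+m+\log(1-1/\lambda). \tag{12}$$

If $|\Delta|<R\lambda^{-7}$, the whole segment has modulus at least $(1-1/\lambda)Re^m$, and Lemma 4(b) applies. If $|\Delta|>R\lambda^2$, at most a fraction $2/\lambda$ of it has modulus below $R\lambda$. Then $b(q)\ge(2h)^{-1}\log\lambda-4$, which suffices because $m\le\log K$.

Let $q_2=q_1$ on $\mathcal E\cup\mathcal E'$, and define $q_2$ elsewhere by equality in (12). It is tame, and

$$\int_t^{t+h}b(q_2)=\log\sqrt\kappa+\frac1h\int_t^{t+h}m+o(1).$$

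The lemma follows from (5), (9) and (11). ∎

### C. Divergence under every control

**Theorem 8.** Let Assumption 1 hold, with $\underline\kappa>2e^\gamma$. There is $c>0$ such that, for every initial state and every admissible control,

$$\mathrm{Leb}\{t\ge0:|X_1(t)|\le e^{ct}\}<\infty\qquad\text{almost surely}. \tag{13}$$

Moreover, $\sup_y\mathbb P(|X_1(t)-y|\le r)\to0$ as $t\to\infty$, for every $r>0$. In particular, the variance $\inf_y\mathbb E|X_1(t)-y|^2$ tends to infinity.

*Proof.* The function

$$\psi(x)=\log\min(x,K)+1_{\{x\le1/K\}}\log x$$

is nondecreasing, and $\bar\psi=\mathbb E\psi(|\xi|)<0$. By (2), we can fix $K$ so large that $5\delta:=\log\sqrt\kappa+\bar\psi>0$. Let $\mathcal D$ be the event (13) with $c=\delta/(2h)$.

Take a time $t_0\ge h$ and a large $R_0$. For $j\ge0$ put

$$I_j=[t_0+jh,t_0+(j+1)h),\qquad R_j=R_0e^{j\delta}=\rho(\lambda_j).$$

On $I_j$, define $\chi_t$ with $\lambda=\lambda_j$ and $y_*=0$.

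*Step 1: a likely event.* Consider the following conditions, for all $j\ge0$:

- (i) $\int_I(\psi(\chi_t)-\bar\psi)dt\ge-\delta h$ for every interval $I\subset I_j$;
- (ii) $\mathrm{Leb}\{t\in I_j:\chi_t<\lambda_j^{-5}\}\le\lambda_j^{-3}$;
- (iii) $W$ oscillates by at most $\lambda_j$ on $I_j\cup I_{j+1}$.

Given $\mathcal F_{t_0}$, each fails at index $j$ with probability $O(\lambda_j^{-2})$. This is clear for (iii). For (ii), it follows from (7) and Markov's inequality.

For (i), (7) gives $\mathbb E[\psi(\chi_t)|\mathcal F_t]\ge\bar\psi$. It also bounds all conditional moments of $\psi(\chi_t)-\mathbb E[\psi(\chi_t)|\mathcal F_t]$. Along each arithmetic progression of step $\tau$, these variables are martingale differences. Apply Burkholder's inequality and integrate over the offset of the progression. The largest partial integral on $I_j$ then has $L^8$ norm at most $C\tau(h/\tau)^{1/2}\le C\lambda_j^{-1/4}$, which gives the claim.

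Since $\lambda_j$ is at least a constant multiple of $\lambda_0+j$, we can fix $R_0$ so that all the conditions hold with conditional probability at least $3/4$.

*Step 2: propagation.* Assume (i)–(iii), and also

$$\mathrm{Leb}\{s\in I_0:|X_1(s)|\le R_0\}\le\lambda_0^{-3}. \tag{14}$$

We claim that, if $R_0$ was chosen large enough,

$$t\in I_j,\ \ \chi_t\ge\lambda_j^{-5}\quad\Longrightarrow\quad|X_1(t+h)|\ge R_j\chi_t. \tag{15}$$

We argue by induction, in time steps of length $\lambda_j^{-3}$ within $I_j$. Let $t\in I_j$, and suppose (15) holds before $t-\lambda_j^{-3}$. Apply Lemma 7 with $R=R_j$. By (ii), (14) and the induction hypothesis, $\mathrm{Leb}\,\mathcal E=O(\lambda_j^{-3})$.

For $s\in[t,t+h-\lambda_j^{-3})\setminus I_0$, we have $m(s)\ge\psi(\chi_{s-h})-\delta$. This follows from (15) when its premise holds at $s-h$. Otherwise,

$$m(s)\ge-6\log\lambda_j\ge2\log\chi_{s-h}=\psi(\chi_{s-h}).$$

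On $I_0$, we have $m\ge0>\bar\psi$ outside the set in (14). That set and the last $\lambda_j^{-3}$ units of time affect the integral bound by $o(1)$. Using (i) on at most two intervals, we get

$$\frac1h\int_t^{t+h}m\ge\bar\psi-3\delta-o(1).$$

Lemma 7 yields $|X_1(t+h)|\ge(1-o(1))e^{2\delta}R_j\chi_t$, which proves (15). Together with (ii), this implies $\mathcal D$.

*Step 3: no control can prevent (14).* Put $\beta=\lambda_0^{-3}/4$ and $\xi=\beta^{-1/2}(W_{t_0}-W_{t_0-\beta})$. Condition on $\mathcal F_{t_0-\beta}$ and on the Brownian bridge over $[t_0-\beta,t_0]$.

Apply Lemma 6 at time $t_0-\beta$ with $k=\beta^{-1/2}1_{[0,\beta]}$. For each $s\in[t_0,t_0+h-\beta]$ and each path of later increments, the values of $\xi$ giving $|X_1(s)|\le R_0$ form a set of diameter at most a constant $d_0$.

Let $F(\xi)$ be the measure of these times $s$, averaged over the later increments. Then $\int_{\mathbb R}F\le hd_0$, so $\mathrm{Leb}\{F>\beta\}\le hd_0/\beta$. Hence $F(\xi)\le\beta$ with conditional probability at least

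$$p_0=\mathbb P\big(|\xi|>hd_0/(2\beta)\big)>0.$$

On this event, the left side of (14) has $\mathcal F_{t_0}$-conditional mean at most $2\beta$. So (14) holds with conditional probability at least $1/2$.

The three steps give $\mathbb P(\mathcal D|\mathcal F_{t_0-\beta})\ge p_0/4$ for every $t_0$. By Lévy's zero-one law, $\mathbb P(\mathcal D)=1$.

*Step 4: spreading.* Fix a large $\lambda$. By (13), with probability tending to one as $t\to\infty$, we have $|X_1|\ge R$ on $[t,t+h]$ outside a set of measure $\lambda^{-2}$. Lemma 7 and (7), now with arbitrary $y_*$, give

$$\limsup_{t\to\infty}\ \sup_{y_*}\ \mathbb P\big(|X_1(t+h)-y_*|<R\lambda^{-5}\big)=O(\lambda^{-5}).$$

Let $\lambda\to\infty$. ∎

## IV. Global-in-time covariance bounds via closed-loop controls

In this section $\overline\kappa<\kappa<2e^\gamma$, and $\varphi'$ is uniformly continuous. Note that $\sqrt\kappa<2$. By (6), $|\varphi'(y)|\le C\log^n(e+|y|)$.

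### A. The feedback law

Let $Y^t(s)$, for $s\ge t$, solve the noise-free equation

$$\dot Y=f(Y)+e_nU(s-h),\qquad Y^t(t)=X(t),$$

and let $E^t=X-Y^t$. On $[t,t+h]$, the predictor $Y^t$ is known at time $t$. It is the nonlinear version of the Artstein transform used in [4], [5]. We measure its amplitude by

$$H(t)=\sup_{[t,t+h]}|Y_1^t|+|Y^t(t+h)|,\qquad R(t)=1+\frac1h\int_t^{t+h}|Y_1^t|\,ds+\frac{H(t)}{\log(e+H(t))}.$$

By (2), we can fix $\theta\in(0,1)$ and an integer $N\ge4$ such that

$$d:=-\log\sqrt\kappa-\mathbb E\log(\theta+|\xi|)>0,\qquad \exp\big(4e-d(N-1)\big)\le\tfrac18. \tag{16}$$

**Definition 9** (Sampled predictor feedback). Divide time into cycles of length $Nh$. In the cycle starting at $T$, put $\epsilon=h/\lceil R(T)\rceil$ and $t_j=T+j\epsilon$. At time $t_j$, compute $z_j=Y^{t_j}(t_j+h)$. Let $(\pi_j,v_j)$ be the minimum-energy solution of $\dot\pi=A\pi+e_nv$ that goes from $z_j$ at time $t_j+h$ to $0$ at time $t_{j+1}+h$. Apply

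$$U(t)=v_j(t+h)-\varphi\big(\pi_{j,1}(t+h)\big),\qquad t\in[t_j,t_{j+1}).$$

By construction, $Y^{t_j}=\pi_j$ on $[t_j+h,t_{j+1}+h]$. Rescaling time by $\epsilon$ and the state by $D_{1/\epsilon}$ gives a family of controllable pairs that is continuous in $\epsilon\in[0,h]$. Hence

$$|\pi_{j,1}|\le C|z_j|,\qquad|\pi_j|+|v_j|\le C\epsilon^{-n}|z_j|. \tag{17}$$

We analyze one cycle, shift its start to time $0$, and condition on $\mathcal F_0$. Write $R=R(0)$, so that $H(0)\le CR\log(e+R)$. The decisions of this cycle act until $T_*=(N+1)h$. Put

$$Y^*(s)=\sup\big\{|Y_1^t(s)|:(s-h-\epsilon)^+\le t\le s\big\}\ \ge|X_1(s)|.$$

**Lemma 10.** If $w$ is the oscillation of $W$ on $[0,T_*]$, then

$$R(Nh)+\sup_{[0,h]}|E^0|+\sup_{[h,T_*]}|X|+\sup_{[0,Nh)}|U|\le C(R+w)^C.$$

*Proof.* We have $|z_0|\le H(0)$, and $z_j=(E^{t_{j-1}}-E^{t_j})(t_j+h)$ for $j\ge1$. Compare each predictor with $Y^0$ on $[0,h]$, and with $\pi_j$ afterwards. By (17),

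$$Y^*(s)\le CH(0)+C\sup\{|E^t(u)|:0\le t\le u\le\min(s,t+h+\epsilon)\}.$$

Apply Lemma 2 with $\Lambda(s)=C\log(e+\sup_{[0,s]}Y^*)$. This gives

$$\Lambda(s)\le C+C\log(R+w)+C\log\Lambda(s)+C\int_0^s\Lambda.$$

By Gronwall's inequality, $\Lambda\le C+C\log(R+w)$. Lemma 2 and (17) now bound all the stated quantities. ∎

### B. The prediction error at large amplitude

Let $R=\rho(\lambda)$ be large. Let $d\nu=-\lambda\nu\,ds+dW$ with $\nu(0)=0$, and put

$$\Xi_r=\sqrt\lambda\sup_{r\le u\le T_*}e^{-\lambda(u-r)/4}|\nu(u)|.$$

By Brownian scaling, each moment of $\Xi_r$ is bounded uniformly in $r$ and $\lambda$.

Suppose that $dx=A_qx\,ds+\sigma dW$ and $x(r)=0$, where $|q|\le\bar q$ and $|b(\bar q)|\le\lambda^{1/8}$. The function $q$ need not be adapted. Subtracting $\sigma\nu$ from $x$ gives the pathwise formula

$$Dx(s)=D\sigma\nu(s)-\Psi_q(s,r)D\sigma\nu(r)+\int_r^s\Psi_q(s,u)(DA_qD^{-1}+\lambda I)D\sigma\,\nu(u)du.$$

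Lemma 3 and (5) then yield, for $s\le r+h+\epsilon$,

$$|Dx(s)|\le C\,\Xi_r\frac{|D\sigma|}{\sqrt\lambda}\Gamma_{\bar q}(s,r)\le CR\,\Xi_r\exp\Big(-\lambda(r+h-s)+\int_r^sb(\bar q)\Big). \tag{18}$$

Let $\mathcal G$ be the event that $\sqrt\lambda|\nu|\le\lambda^{3/5}$ on $[0,T_*]$ and that $W$ oscillates by at most $\epsilon^{1/4}$ on each sampling interval. Gaussian tail bounds give, for every $p$,

$$\mathbb P(\mathcal G^c)\le C\lambda e^{-c\lambda^{6/5}}+CRe^{-c\sqrt R}=O(R^{-p}). \tag{19}$$

**Lemma 11.** On $\mathcal G$, we have $Y^*\le R\lambda^C$ on $[0,T_*]$. Moreover, $|Y_1^t(t+h)|\le CR^{4/5}$ for $t\in[\epsilon,Nh]$, and $|Y^{Nh}(T_*)|\le R^{4/5}$.

*Proof.* Work up to the first time at which the continuous function $M=1+Y^*/R$ reaches $e^{\log^2\lambda}$. By Lemma 4(a), the secant slopes between the solutions counted in $Y^*$ satisfy $b(|q|)\le h^{-1}\log(2M)$.

For $t\in[t_j,t_{j+1}]$ we have $|E^{t_j}(t)|\le C\epsilon^{1/4}$, because $\epsilon|A_q|\le1$. This is the initial value of $Y^t-Y^{t_j}$. By Lemma 3, it is amplified by at most $R^{1+o(1)}$ over one delay. Hence

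$$|Y^t(t+h)-\pi_j(t+h)|\le R^{4/5}.$$

Taking $t=t_{j+1}$ gives $|z_{j+1}|\le R^{4/5}$. With (17), this proves the last two claims up to the stopping time. It also gives $|Y_1^{(s-h)^+}(s)|\le CR\lambda$ for all $s$ up to that time.

Comparing the other predictors with this one through (18), we get

$$\log M(s)\le C\log\lambda+\frac1h\int_0^s\log M.$$

So $M\le\lambda^C$, and the stopping level is never reached. ∎

For the rest of this section, put

$$\tau=\frac{\log\lambda}{10\lambda},\qquad m(s)=\log\Big(\frac1\lambda+\frac{|X_1(s)|}R\Big),\qquad\langle m\rangle(s)=\frac1h\int_{s-h}^sm .$$

On $\mathcal G$ we have $|m|\le C\log\lambda$. For $t\in[0,Nh]$, (18) gives $|E_1^t(s)|\le R/\lambda$ whenever $s\le t+h-\lambda^{-1/2}$. By Lemma 4(a), the secant slope between $X$ and $Y^t$ therefore satisfies $|q|\le\bar q$. Here $b(\bar q)=h^{-1}(\log\sqrt\kappa+m)$ up to time $t+h-\lambda^{-1/2}$, and $b(\bar q)=C\log\lambda$ afterwards. Thus

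$$\int_t^{t+h}b(\bar q)=\log\sqrt\kappa+\langle m\rangle(t+h)+o(1). \tag{20}$$

**Lemma 12.** There are measurable processes $\xi_t$ and $\delta_t\ge0$ on $[0,Nh]$ with the following properties. Each $\xi_t$ is standard normal, $\mathcal F_{t+\tau}$-measurable and independent of $\mathcal F_t$. For every $p$, $\sup_t\|\delta_t\|_{L^p}=o(1)$. On $\mathcal G$,

$$|E_1^t(t+h)|\le\sqrt\kappa\,R\,e^{\langle m\rangle(t+h)}\big(|\xi_t|+\delta_t\big).$$

*Proof. Step 1: linearization on $[t,t+\tau]$.* Let $\hat q=\varphi'(Y_1^t)$, truncated so that $b(|\hat q|)\le\lambda^{1/8}$. It is $\mathcal F_t$-measurable, and the truncation is inactive on $\mathcal G$. On this interval $|\Psi_{\hat q}(s,r)|\le(1+o(1))e^{\lambda(s-r)}$. Let $d\hat E=A_{\hat q}\hat E\,ds+\sigma dW$ with $\hat E(t)=0$, and put

$$Z=\frac{\sqrt{2\lambda}\,e^{-\lambda\tau}}{|D\sigma|}D\hat E(t+\tau).$$

On $\mathcal G$, (18) gives $|DE^t(s)|\le C|D\sigma|\lambda^{1/10}e^{\lambda(s-t)}\le C\lambda^{1/5}$. Uniform continuity of $\varphi'$ implies $|q-\hat q|\le C(1+|E_1^t|)\le C\lambda^{1/5}$. By Duhamel's formula, replacing $\hat E$ by $E^t$ in the definition of $Z$ changes it by at most $C\tau\lambda^{4/5}=o(1)$.

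*Step 2: $Z$ is almost one-dimensional.* Given $\mathcal F_t$, the vector $Z$ is centered Gaussian. By the Itô isometry,

$$\operatorname{Var}(u^TZ\mid\mathcal F_t)\le1+o(1)\qquad\text{for all }u\in\{-1,1\}^n. \tag{21}$$

Let $n\ge2$. The symmetric part of $DA_{\hat q}D^{-1}$ has largest eigenvalue at most $\lambda+O(\lambda^{1/8})$. Its second eigenvalue is at most $\lambda\cos(\pi/n)$, by interlacing after deleting the last row and column. The sum of these two eigenvalues bounds the growth rate of areas. So the product of the two largest singular values of

$$P=e^{-\lambda\tau/2}\Psi_{\hat q}(t+\tau,t+\tau/2)$$

is at most $Ce^{-c\lambda\tau}=o(1)$.

Splitting the noise at $t+\tau/2$ gives $Z=PZ'+O_{L^2}(e^{-\lambda\tau/2})$, where $Z'$ has bounded covariance. Hence the second eigenvalue of the conditional covariance of $Z$ is $o(1)$.

For any $n\ge1$, let $\xi_t$ be the normalized first principal component of $Z$, chosen measurably. Then $Z=v\xi_t+Z''$, with $\|Z''\|_{L^p}=o(1)$ for all $p$. By (21), $|v|\le1+o(1)$.

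*Step 3: propagation to $t+h$.* By Lemma 3, (5) and (20), the value $E^t(t+\tau)$ contributes at most

$$(1+o(1))\sqrt\kappa\,Re^{\langle m\rangle(t+h)}\big(|Z|+o(1)\big)$$

to $|E_1^t(t+h)|$. By (18), the noise after $t+\tau$ contributes at most $CRe^{\langle m\rangle(t+h)}e^{-\lambda\tau}\Xi_{t+\tau}$. We may therefore take $\delta_t=2|Z''|+o(1)(1+|\xi_t|+\Xi_{t+\tau})$. ∎

### C. Boundedness of all moments

**Theorem 13.** Let Assumption 1 hold, with $\varphi'$ uniformly continuous and $\overline\kappa<2e^\gamma$. For every initial state, the feedback of Definition 9 gives

$$\sup_{t\ge0}\mathbb E\big(|X(t)|^p+|U(t)|^p\big)<\infty\qquad\text{for all }p\ge1.$$

*Proof. Step 1: comparison with a renewal equation.* On $\mathcal G$, Lemmas 11 and 12 give, for $s\in[h+\epsilon,T_*]$,

$$e^{m(s)}\le\frac2\lambda+\sqrt\kappa\,e^{\langle m\rangle(s)}\big(|\xi_{s-h}|+\delta_{s-h}\big). \tag{22}$$

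Put $\eta(s)=\log\big(\sqrt\kappa(\theta+|\xi_{s-h}|+\delta_{s-h})\big)$. Define $\ell=0$ on $[0,h)$ and

$$\ell(s)=\langle\ell\rangle(s)+\eta(s)+2\cdot1_{\{s\le3h\}},\qquad s\in[h,T_*].$$

Since $\eta\ge\log(\sqrt\kappa\theta)$, we have $\ell\ge-C$.

The definition of $R$ and the bound on $E_1^0$ preceding (20) give $h^{-1}\int_0^hm^+\le1+o(1)$ on $\mathcal G$. Hence $h^{-1}\int_0^{h+\epsilon}(m-\ell)^+\le2$. With $I(s)=h^{-1}\int_{h+\epsilon}^s(m-\ell)^+$, it follows that

$$\langle m\rangle\le\langle\ell\rangle+2\cdot1_{\{s\le3h\}}+I.$$

For large $\lambda$, we have $2/\lambda\le\sqrt\kappa\theta e^{\langle\ell\rangle}$. So (22) gives $m\le\ell+I$. By Gronwall's inequality, $I=0$. Thus $m\le\ell$ on $[h+\epsilon,T_*]$ whenever $\mathcal G$ holds.

*Step 2: averaging.* Let $\omega$ be the renewal density of the uniform law on $[0,h]$. Then

$$\langle\ell\rangle(s)=\int_h^s\omega(s-u)\big(\eta(u)+2\cdot1_{\{u\le3h\}}\big)du.$$

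We have $\omega\le e/h$, because $\omega(u)=h^{-1}e^{u/h}$ on $[0,h)$ and $\omega=\langle\omega\rangle$ afterwards. Also $\int_0^u\omega\ge\lfloor u/h\rfloor$. By Jensen's inequality, $\Theta=1+\sup_se^{\langle\ell\rangle(s)}$ is bounded in every $L^p$, uniformly in $\lambda$.

The variables $\xi_t$ and $\xi_{t'}$ are independent when $|t-t'|\ge\tau$. A variance computation therefore gives, uniformly for $s\in[Nh,T_*]$,

$$\langle\ell\rangle(s)\le4e-d(N-1)+o_{L^2}(1).$$

In the same way, $h^{-1}\int_{Nh}^{T_*}e^{2\eta}$ tends in probability to $\kappa\,\mathbb E(\theta+|\xi|)^2\le16$. By (16), uniform integrability and the Cauchy–Schwarz inequality,

$$\frac1h\int_{Nh}^{T_*}e^\ell\le\frac12+o_{L^p}(1)\qquad\text{for every }p. \tag{23}$$

*Step 3: contraction of the amplitude.* On $\mathcal G$, Lemma 11, (18) and (20) give, for $s\in[Nh,T_*]$,

$$|X_1(s)|\le CR\lambda^{3/5}\Theta,\qquad|E_1^{Nh}(s)|\le CR\lambda^{3/5}\Theta\,e^{-\lambda(T_*-s)/2}.$$

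In particular, $H(Nh)\le CR\lambda^{3/5}\Theta$. The function $x/\log(e+x)$ is increasing, and $\log R\sim\lambda h$. Therefore

$$\frac{R(Nh)}R\le\frac1h\int_{Nh}^{T_*}e^\ell+C\lambda^{-2/5}\Theta\qquad\text{on }\mathcal G.$$

By Lemma 10 and (19), $\mathcal G^c$ contributes $o(1)$ to every moment of $R(Nh)$. Lemma 10 also covers bounded values of $R$. With (23), we obtain for each $p\ge1$

$$\mathbb E\big[R(Nh)^p\mid\mathcal F_0\big]\le\tfrac34R(0)^p+C_p.$$

Iterating over the cycles gives $\sup_j\mathbb E\,R(jNh)^p<\infty$ for every $p$. Lemma 10 transfers these bounds to $X$ and $U$. ∎

## V. Delay margins and examples

**Corollary 14.** Let Assumption 1 hold with $\varphi'$ uniformly continuous. Suppose that the limit

$$\mu=\lim_{|y|\to\infty}\frac{|\varphi'(y)|^{1/n}}{\log|y|}\in[0,\infty]$$

exists. If $\mu h<1$, then (3) is stabilizable. If $\mu h>1$, the conclusions of Theorem 8 hold.

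*Proof.* By (5) and (6), $\log V(y)=(2h+o(1))\varphi'(y)^{1/n}$ as $\varphi'(y)\to\infty$. So $\overline\kappa=0$ in the first case, and $\underline\kappa=\infty$ in the second. ∎

In the following examples, non-explosion follows from the remark after Lemma 2.

*An exact margin.* Let $\varphi(y)=y\big(\tfrac\mu2\log(1+y^2)\big)^n$ with $\mu>0$. Then $\varphi'(y)^{1/n}=\mu\log|y|+O(1)$. At $h=1/\mu$, (6) gives $V(y)/y^2=O(1/\log|y|)$. For every companion matrix $A$ and every $\sigma\ne0$, the system is therefore stabilizable if and only if $h\le1/\mu$.

*A zero margin.* Consider the smooth scalar system

$$dX=\big(X\log(e+X^2)\log\log(e+X^2)+U(t-h)\big)dt+\sigma\,dW .$$

If $h=0$, feedback turns it into a stable Ornstein–Uhlenbeck process. If $\sigma=0$, it is globally asymptotically stabilizable for every $h$, by [5, Theorem 2.1]. If $h>0$ and $\sigma\ne0$, then $\mu=\infty$ and the variance diverges under every control.

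*A critical noise level.* Let $n=1$, $A=0$, and $\varphi'(y)=(2h)^{-1}\log(y^2\log|y|)$ for large $|y|$. Then $V(y)/y^2\to\sigma^2h/2$. The system is stabilizable if $0<\sigma^2h<4e^\gamma$, and every control fails if $\sigma^2h>4e^\gamma$.

Below the logarithmic scale, a much simpler argument handles several inputs and nonlinearities of the whole state.

**Proposition 15.** Let $(A,B)$ be any controllable pair. Let $F$ be $C^1$, with Jacobian of norm $o(\log|x|)$ as $|x|\to\infty$. Then

$$dX=\big(AX+B[F(X)+U(t-h)]\big)dt+\sigma\,dW$$

is stabilizable for every $h>0$.

*Proof.* Use Definition 9 with $\epsilon=h$, replacing $e_n$ by $B$ and $\varphi(\pi_{j,1})$ by $F(\pi_j)$. Let $M_j$ be one plus the supremum of $|X|$, $|Y^{jh}|$ and $|Y^{(j-1)^+h}|$ on $[jh,(j+1)h]$. Let $w_j$ be the oscillation of $W$ on $[(j-1)h,(j+2)h]$.

In a ball of radius $M\ge1$, errors grow by a factor of at most $CM^{1/2}$ over a time $2h$. Expressing $z_j$ through prediction errors, as in Lemma 10, we get

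$$M_{j+1}\le C(1+w_j)\,(M_{j-1}+M_j+M_{j+1})^{1/2}.$$

Hence $M_{j+1}\le C(1+w_j)^2+\tfrac14(M_{j-1}+M_j)$. The same error estimate bounds the moments of $M_0$ and $M_1$, since $Y^0$ is deterministic on $[0,2h]$. Taking $L^p$ norms completes the proof. ∎

The first example with $n=1$ shows that $o(\log|x|)$ cannot be replaced by $O(\log|x|)$.

## VI. Conclusion

For Lur'e systems of full relative degree, the threshold covariance of [1] acts as a stability test at infinity. Under the stated regularity assumptions, all moments can be kept bounded when $\overline\kappa<2e^\gamma$, and no control keeps the state tight when $\underline\kappa>2e^\gamma$. The divergence is triggered by a rare event, so with small noise it may take a very long time to appear.

The case $\underline\kappa\le2e^\gamma\le\overline\kappa$ is not decided here. We also leave open the sharp criterion for plants with zero dynamics, several nonlinearities, or multiplicative noise.
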